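\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\xon{\underline{x}}
\def\xbo{\overline{x}}
\def\pp{\varphi}
\def\eps{\epsilon}
\def\ka{\kappa}
\def\vt{\vartheta}

\begin{document}

\title{\Large\textbf{Preventing absorption of pulse-coupled oscillators\\ by choosing the network}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study identical integrate-and-fire oscillators that exchange excitatory pulses of strength $\eps$ on an undirected graph of maximum degree $\Delta$. Aeyels and Wylleman proposed the condition $Z'(\pp)+Z'(1-\pp)\geq\delta>0$ on the infinitesimal phase response curve $Z$ as a guarantee of absorption under weak coupling, whatever the network. We show how weak the coupling has to be. For $Z$ of class $C^2$, absorption occurs for almost all initial conditions if $\eps<\min(1,\delta/\|Z''\|)/(2\|Z\|\Delta)$. The order $\delta/\Delta$ cannot be improved: it is attained, for large $\Delta$, by quadratic integrate-and-fire oscillators with nearly opposite thresholds. For these oscillators, absorption fails at every sufficiently small $\eps$, on a suitable graph and an open set of initial conditions. The same holds throughout a $C^2$ neighbourhood of every positive, non-constant, analytic curve that is symmetric about $\pp=1/2$. Finally, no strengthening of the condition on $Z'(\pp)+Z'(1-\pp)$ gives a threshold independent of the graph, even for regular graphs of density arbitrarily close to one.
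\end{abstract}

\section{Introduction}

Take a population of identical oscillators, each of which fires once per cycle and thereby advances its neighbours. A pulse may carry a neighbour all the way to its firing threshold. This event, called absorption, is the step by which such populations synchronize. Which oscillators are bound to undergo absorption? Does the answer depend on the network?

The classical answer is phrased in terms of the infinitesimal phase response curve (iPRC) $Z$. If
\begin{equation}\label{MS}
Z'(\pp)>0,\qquad \pp\in[0,1],
\end{equation}
then every pulse expands phase volume. Mirollo and Strogatz \cite{MS} used this to prove almost sure synchronization of all-to-all networks. Their argument gives absorption on every graph and at every pulse strength $\eps$.

Aeyels and Wylleman \cite{AW} observed that, for small $\eps$, the two pulses crossing an edge in one cycle arrive at nearly complementary phases. This led them to replace \eqref{MS} by
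\begin{equation}\label{AW}
\delta\equiv\min_{\pp\in[0,1]}\,[Z'(\pp)+Z'(1-\pp)]>0,
\end{equation}
which covers a range of quadratic integrate-and-fire (QIF) models with non-monotone iPRC. They proved that \eqref{AW} synchronizes all-to-all networks when $\eps$ is small enough. They also stated that it forces absorption in arbitrarily connected networks with symmetric coupling \cite[Sec.~3.3]{AW}, and concluded that absorption is robust against changes of the network. The proof of that statement was deferred to a sequel, and we know of no published version. No estimate of the admissible $\eps$ was given.

We ask whether \eqref{AW}, like \eqref{MS}, works at a pulse strength that does not depend on the graph. It does not. Let $\eps_\Delta(Z)$ be the threshold below which absorption is almost sure on all graphs of maximum degree at most $\Delta$. For integrate-and-fire oscillators with a $C^2$ iPRC we prove the following.
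\begin{itemize}
\item Under \eqref{AW} one has $\eps_\Delta\geq \min(1,\delta/\|Z''\|)/(2\|Z\|\Delta)$, where $\|\cdot\|$ is the maximum norm (Theorem~\ref{thm:lower}).
\item Let $Z$ lie within a small $C^2$ distance $\eta$ of a non-constant analytic iPRC $Z_0$ with $Z_0(\pp)=Z_0(1-\pp)$. Then $\eps_\Delta\leq C\eta/\Delta$ for all large $\Delta$, with $C$ depending only on $Z_0$. When $Z_0''/Z_0$ is constant the bound is $C\sqrt\eta/\Delta$ instead. This is our main result (Theorem~\ref{thm:main}).
\item Given $r\geq3$, any $Z$ satisfying \eqref{AW} can be changed by a uniformly small amount, leaving $Z'(\pp)+Z'(1-\pp)$ untouched, so that absorption fails at every small $\eps$ on a complete $r$-partite graph with equal parts (Theorem~\ref{thm:dense}).
\end{itemize}
For QIF oscillators with nearly opposite thresholds, the first two bounds agree up to a constant factor in both $\delta$ and $\Delta$ (Corollary~\ref{cor:QIF}). Thus the obstruction occurs in the very family for which \eqref{AW} was worked out in \cite{AW}. In all these examples an open set of initial conditions avoids absorption and never synchronizes.

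The mechanism is as follows. If each oscillator receives a total input of order $s$ per cycle, condition \eqref{AW} secures an expansion of order $\delta s$ per oscillator. The symmetric part of $Z$, which \eqref{AW} does not see, contributes at order $s^2$. We derive an identity for this contribution, and use it to design four groups of oscillators for which it is negative and contracts every mode except the time shift.

The closest earlier work is the following. Goel and Ermentrout \cite{GE} analyzed waves on rings of pulse-coupled oscillators. These obstruct absorption when $\delta<0$ (Remark~\ref{rem:ring}), but under \eqref{AW} they are unstable at weak coupling. Mauroy, Hendrickx, Megretski and Sepulchre \cite{MHMS} examined, for all-to-all networks at finite $\eps$, how far the behaviour of two non-monotone oscillators persists in larger populations. B\"orgers \cite{Bor} showed for two oscillators that terms of order $\eps^2$ can overturn a prediction based on the iPRC. The reversibility of averaged models with even coupling is discussed in \cite{ABB}, and the influence of the even component in small networks in \cite{CGL}. The recent results \cite{CDRZ,OK} concern global coupling and mainly monotone responses. We know of no earlier example in which \eqref{AW} holds and absorption fails, with positive probability, at arbitrarily small pulse strengths.

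\section{Networks of oscillators}

This section fixes the model. It also introduces the small weighted networks from which our graphs will be built.

\subsection{Oscillator model}

An integrate-and-fire oscillator has a state $x\in[\xon,\xbo]$ obeying $x'=F(x)$, where $F$ is positive and of class $C^2$. On reaching $\xbo$ it fires and is reset to $\xon$. We take the free period as the unit of time. The phase $\pp\in[0,1]$ is defined by $x=f(\pp)$, where $f$ is the solution starting from $\xon$, and the iPRC is
\[
Z=\frac1{f'}=\frac1{F\circ f}.
\]
Every positive function $Z\in C^2[0,1]$ arises in this way, and from now on an iPRC means such a function.

A pulse of strength $\eps$ adds $\eps$ to the state. As long as the threshold is not reached, its effect $\ka_\eps$ on the phase is the time-$\eps$ flow of the vector field $Z$. Therefore
\begin{equation}\label{kappa}
\ka_\eps'(\pp)=\frac{Z(\ka_\eps(\pp))}{Z(\pp)}=\exp\int_0^\eps Z'(\ka_e(\pp))\,de .
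\end{equation}
These are the neural models of \cite[Sec.~2.3]{AW}.

\subsection{Network model}

A \emph{graph} $G=(V,E)$ is finite, simple and undirected, with at least one edge. Each vertex carries a copy of the oscillator, and each firing sends a pulse of strength $\eps>0$ to all neighbours. An \emph{absorption} occurs when a pulse takes an oscillator to $\xbo$ or beyond, or when two neighbours fire together. We only follow the system up to its first absorption, so no rule for merging oscillators is needed. Simultaneous pulses are added. Other conventions change the dynamics only on a null set of initial conditions (see Lemma~\ref{lem:volume}).

Firings cannot accumulate before an absorption. Indeed, a cycle contains $j$ pulses with $j\eps<\xbo-\xon$, so a distance bounded away from zero has to be covered by the flow.

\begin{defn}
Let $A_\eps(G)\subset(0,1)^V$ be the set of initial phases for which no absorption ever occurs, and let $\mu$ be Lebesgue measure. We put
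\[
\eps_\Delta(Z)=\inf\{\eps>0\mid \mu(A_\eps(G))>0\text{ for some $G$ of maximum degree}\leq\Delta\},
\]
with $\inf\emptyset=\infty$. A \emph{trap} is a non-empty open subset of $A_\eps(G)$ on which the firing times of neighbours stay a fixed positive distance apart.
\end{defn}

A trajectory that starts in a trap does not synchronize, not even asymptotically.

\subsection{Weighted networks and locked states}\label{sec:weighted}

A \emph{weighted network} has nodes $1,\dots,r$, and a firing of $j$ gives node $i$ a pulse of strength $K_{ij}\geq0$, with $K_{ii}=0$. We call it \emph{balanced} if it is connected and there are numbers $n_i>0$ such that
\begin{equation}\label{balance}
n_iK_{ij}=n_jK_{ji}.
\end{equation}
The $n_i$ will become the relative sizes of groups of vertices.

A \emph{locked state} of period $T$ is a trajectory without absorption in which node $i$ fires exactly at the times $\tau_i+T\Z$, where $\tau_1<\dots<\tau_r<\tau_1+T$. Node $i$ receives the pulse from $j$ a time $t_{ij}\in(0,T)$ after its own firing, and $t_{ij}+t_{ji}=T$. Let $\ka'_{ij}$ be the derivative \eqref{kappa} at this pulse, and let $x_i(t)$ be the state of $i$ a time $t$ after its firing. Following $\log F(x_i)$ through one cycle gives
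\begin{equation}\label{lambda}
\lambda_i\equiv\prod_j\ka'_{ij}=\frac{F(\xon)}{F(\xbo)}\exp\int_0^TF'(x_i(t))\,dt .
\end{equation}

Now delay the firings by small amounts $\xi_i$. To first order, an oscillator that runs late by $y$ and receives a pulse that is late by $\xi_j$ runs late by $\ka'_{ij}y+(1-\ka'_{ij})\xi_j$ afterwards. The next delay of node $i$ is therefore
\begin{equation}\label{linear}
\lambda_i\xi_i+\sum_{j\ne i}P_{ij}\xi_j,\qquad P_{ij}=(1-\ka'_{ij})\prod_{l:\,t_{il}>t_{ij}}\ka'_{il},
\end{equation}
where $\xi_j$ is the latest delay of $j$. Applying \eqref{linear} for $i=1,\dots,r$ in turn gives the linearization $M$ of one \emph{round} of firings. It satisfies
\begin{equation}\label{det}
M\mathbf 1=\mathbf 1,\qquad \det M=\lambda_1\cdots\lambda_r .
\end{equation}

\begin{defn}
A locked state is \emph{strongly stable} if all $\lambda_i<1$ and $M$ has $r-1$ eigenvalues, counted with multiplicity, in the open unit disc.
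\end{defn}

Modulo the time shift $\R\mathbf 1$, such a state is a hyperbolic attracting fixed point of the round map. It therefore persists, and stays strongly stable, under small changes of the non-zero $K_{ij}$.

\section{Main theorems}

We first bound $\eps_\Delta$ from below. We then show how to turn a strongly stable locked state into a trap on a graph, and give two constructions of such states.

\subsection{Absorption}

The following lemma is the volume argument of \cite{MS,AW}. We use continuous time, so that oscillators may overtake one another.

\begin{lem}\label{lem:volume}
Let $U_t$ be the set of initial phases with no absorption and no simultaneous firings in $[0,t]$, and no firing at time $t$. Suppose that on $U_t$ the product of the derivatives \eqref{kappa}, over all pulses received up to time $t$, is at least $J_t>0$. Then $\mu(A_\eps(G))\leq1/J_t$.
\end{lem}

\begin{proof}
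The coordinates $\psi_v=\pp_v-t$ are constant between firings. A firing of $v$ lowers $\psi_v$ by $1$ and, for each neighbour $w$, replaces $\psi_w$ by $\ka_\eps(\psi_w+1-\psi_v)-(1-\psi_v)$. This map is triangular, and its Jacobian determinant is the product of the derivatives of the pulses sent.

Hence, for a given finite sequence of firings, the final $\psi$ is a local diffeomorphism of the initial one. A first simultaneous firing, or a firing at time $t$, confines $\psi$ to a hyperplane. So $A_\eps(G)\setminus U_t$ is a null set.

The set $U_t$ is open, and the time-$t$ map is injective on it: run the phases backwards until one of them is $0$, undo that firing, and repeat. Since the image lies in $(0,1)^V$, we get $J_t\,\mu(U_t)\leq1$.
\end{proof}

\begin{thm}\label{thm:lower}
If the iPRC $Z$ satisfies \eqref{AW}, then for every $\Delta\geq1$
\[
\eps_\Delta(Z)\geq\frac1{2\|Z\|\Delta}\min\left(1,\frac{\delta}{\|Z''\|}\right).
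\]
\end{thm}

\begin{proof}
Let $\eps$ be smaller than the right-hand side and put $b=\eps\Delta\|Z\|$. Then $b<1/2$ and $2b\|Z''\|<\delta$. Consider a trajectory starting in $U_t$, on a graph of maximum degree at most $\Delta$.

Every complete cycle of an oscillator lasts longer than $1/2$. Otherwise, take the cycle of length at most $1/2$ that ends first. No neighbour fires twice during it, so it lasts at least $1-b>1/2$, a contradiction. Consequently each neighbour fires at most twice in a time interval of length $1$, and the phase jumps of an oscillator in such an interval add up to at most $2b$. All cycles thus have length in $[1-2b,1]$.

Fix an edge, and consider two consecutive pulses crossing it, at times $t_1<t_2\leq t_1+1$. Let $\pp_1$ and $\pp_2$ be any phases swept by the respective receivers during their jumps. We claim that
\begin{equation}\label{pair}
|\pp_1+\pp_2-1|\leq2b .
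\end{equation}
If the senders differ, then during $[t_1,t_2]$ one oscillator goes from $\pp_1$ to $1$ and the other from $0$ to $\pp_2$. Both $1-\pp_1$ and $\pp_2$ then lie in $[t_2-t_1,\,t_2-t_1+2b]$. If the sender is the same, the receiver does not fire in between, so $\pp_2-\pp_1\geq t_2-t_1\geq1-2b$. Both $\pp_1$ and $1-\pp_2$ then lie in $[0,2b]$. This proves \eqref{pair}.

By \eqref{kappa} and \eqref{pair}, the two pulses contribute at least $\eps(\delta-2b\|Z''\|)$ to the logarithm of the product in Lemma~\ref{lem:volume}. For integer $t$, each edge is crossed by at least $2t$ pulses. Grouping them in consecutive pairs, with at most one left over, we may take
\[
\log J_t=\eps|E|\left[(\delta-2b\|Z''\|)\,t-\|Z'\|\right].
\]
Letting $t\to\infty$ gives $\mu(A_\eps(G))=0$.
\end{proof}

\begin{rem}\label{rem:MS}
Under \eqref{MS}, each pulse contributes at least $\eps\min Z'>0$. Lemma~\ref{lem:volume} then gives $\eps_\Delta=\infty$ for all $\Delta$.
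\end{rem}

\begin{rem}\label{rem:ring}
If $\delta<0$ then $\eps_\Delta=0$ for $\Delta\geq2$, by the standard analysis of waves on a ring (cf.\ \cite{GE}). Choose a fraction $\pp$ in lowest terms, with denominator $N\geq3$, such that $D=Z'(\pp)+Z'(1-\pp)<0$. For small $\eps$ the implicit function theorem gives a locked state on the $N$-cycle in which vertex $v$ fires at $v\pp T$ modulo $T$. By \eqref{linear}, $M=I+\eps J+O(\eps^2)$ with
\[
(J\xi)_v=Z'(\pp)(\xi_v-\xi_{v+1})+Z'(1-\pp)(\xi_v-\xi_{v-1}).
\]
The non-trivial eigenvalues of $J$ have real parts $D(1-\cos(2\pi l/N))<0$, so the wave attracts an open set. Apart from the borderline $\delta=0$, condition \eqref{AW} is thus necessary and sufficient for weak-coupling absorption on each \emph{fixed} graph.
\end{rem}

\subsection{From weighted networks to graphs}

We replace each node by a large group of mutually non-adjacent vertices, whose weak pulses add up to one strong pulse. As usual for cluster states \cite{Oku}, stability has two parts: $M$ governs the motion of the groups, and $\lambda_i$ governs the spread within group $i$. However, the round map need not be differentiable where firings coincide, a difficulty familiar from \cite{TW}. We therefore use Lipschitz estimates, and join the groups by means of quasi-random sets \cite{CG}.

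\begin{prop}\label{prop:transfer}
Suppose that a balanced network has a strongly stable locked state. Then for every sufficiently small $\eps$ there is a connected graph, with $O(1/\eps)$ vertices and maximum degree at most $2\eps^{-1}\max_i\sum_jK_{ij}$, that has a trap at pulse strength $\eps$. The trap contains a cube whose side does not depend on $\eps$.

If $K_{ij}=K$ for all $i\neq j$, one may take the complete $r$-partite graph with parts of size $\lceil K/\eps\rceil$.
\end{prop}

\begin{proof}
All constants in this proof are independent of $\eps$.

\emph{Step 1: the graph.} Perturb the $n_i$ to rational values, keeping the products $n_iK_{ij}$ fixed, and then multiply all $n_i$ by a common denominator. So we may assume that the $n_i$ are integers. By \eqref{balance}, $B_{ij}=K_{ij}/n_j$ is symmetric. Put $B=\max B_{ij}$, $m=\lceil B/\eps\rceil$ and $V_i=\Z_m\times\{1,\dots,n_i\}$. The vertex set is the disjoint union of the $V_i$.

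For $i<j$ with $K_{ij}>0$, choose $S_{ij}\subset\Z_m$ such that
\[
|S_{ij}|=\frac{B_{ij}}{B}\,m+o(m),\qquad \max_{l\ne0}\Big|\sum_{y\in S_{ij}}e^{2\pi\mathrm{i}ly/m}\Big|=o(m).
\]
By Hoeffding's inequality and a union bound, a random set with inclusion probability $B_{ij}/B$ has these properties with probability tending to one. Join $(y,\cdot)\in V_i$ to $(y',\cdot)\in V_j$ when $y'-y\in S_{ij}$. If all $K_{ij}$ are equal, take $n_i=1$ and $S_{ij}=\Z_m$.

Each vertex of $V_i$ has the same number $d_{ij}$ of neighbours in $V_j$, and $\eps d_{ij}\to K_{ij}$. This gives the degree bound. For coupled $i$ and $j$ we also have the following.
\begin{itemize}
\item[(i)] $d_{ij}\geq\rho|V_j|$ for a constant $\rho\in(0,1]$.
\item[(ii)] Averaging over neighbours maps functions of mean zero on $V_j$ to functions on $V_i$, and multiplies their root mean square by at most $\beta=o(1)$.
\end{itemize}
Property (ii) follows by Fourier transformation on $\Z_m$. Once $\beta<1$, it implies that the bipartite graph between $V_i$ and $V_j$ is connected, and hence so is the whole graph. From now on we replace $K_{ij}$ by $\eps d_{ij}$ and the locked state by its continuation.

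\emph{Step 2: sampling.} For probability measures on $\R$, let $d(\cdot,\cdot)$ be the $L^1$ distance between their distribution functions. Write $[y]$ for the point mass at $y$. Take numbers $(\xi_w)_{w\in V_j}$ with empirical law $\nu_j$, mean $y_j$ and standard deviation $\sigma_j$. Let $\nu_{vj}$ be their empirical law over the neighbours of $v\in V_i$. Since $\nu_{vj}\leq\nu_j/\rho$,
\begin{equation}\label{sample1}
d(\nu_{vj},[y_j])\leq\sigma_j/\rho .
\end{equation}
Consider the difference of the distribution functions of $\nu_{vj}$ and $\nu_j$ at the point $y_j+t$. By Chebyshev's inequality it is at most $\sigma_j^2/(\rho t^2)$ in absolute value. By (ii), its root mean square over $v$ is at most $\beta$. Minkowski's inequality gives
\begin{equation}\label{sample2}
\Big(\frac1{|V_i|}\sum_{v\in V_i}d(\nu_{vj},\nu_j)^2\Big)^{1/2}\leq\int_\R\min\Big(\beta,\frac{\sigma_j^2}{\rho t^2}\Big)dt=4\sigma_j\sqrt{\beta/\rho}.
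\end{equation}

\emph{Step 3: one cycle.} Let an oscillator of $V_i$ fire at time $\xi$. Let it then receive from each $V_j$ a total strength $K_{ij}$, at times $t_{ij}+y$ with $y$ distributed according to $\nu_j$. Assume that $\xi$ and the supports of the $\nu_j$ lie in $[-\varrho,\varrho]$, with $\varrho$ small. Extend $F$ to $\R$ with $F$, $1/F$, $F'$ and $F''$ bounded.

If $U(t)$ is the strength received up to time $t$, then $X=x-U$ solves $X'=F(X+U)$, $X(\xi)=\xon$. By Gronwall's inequality, replacing $\nu$ by $\tilde\nu$ changes $X$ by at most
\[
C\int|U-\tilde U|\,dt\leq C'\sum_jd(\nu_j,\tilde\nu_j).
\]
The dependence on $\xi$ is Lipschitz as well. In particular $x=x_i+O(\varrho)$ outside the windows $|t-t_{ij}|\leq\varrho$. So $x$ is still below $\xbo$ after the last window, and since $x$ increases, no absorption has occurred. The oscillator then crosses the threshold at a speed bounded from below, at a time $T+\Psi_i(\xi,\nu)$. We have
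\begin{align}
|\Psi_i(\xi,\nu)-\Psi_i(\xi,\tilde\nu)|&\leq C\sum_jd(\nu_j,\tilde\nu_j),\label{Psi1}\\
\partial_\xi\Psi_i(\xi,\nu)&=\frac{F(\xon)}{F(\xbo)}\exp\int F'(x)\,dt=\lambda_i+O(\varrho),\label{Psi2}\\
\Psi_i\big(\xi,([y_j])_j\big)&=\lambda_i\xi+\sum_jP_{ij}y_j+O\big(\varrho(|\xi|+|y|)\big).\label{Psi3}
\end{align}
Here \eqref{Psi1} is the Gronwall estimate, \eqref{Psi2} follows from the variational equation and \eqref{lambda}, and \eqref{Psi3} is \eqref{linear}.

\emph{Step 4: one round.} Choose a norm on $\R^r/\R\mathbf1$ in which $M$ is a contraction. Fix $\theta<1$ larger than the contraction factor and than all $\lambda_i$. Let $\xi_v$ be the delays of all vertices in some round, with the time origin shifted so that the group means satisfy $\sum_i y_i=0$. Put
\[
a=\max_v|\xi_v|,\qquad \sigma=\max_i\sigma_i,\qquad q=\text{the norm of }y=(y_1,\dots,y_r),
\]
so that $|y|\leq Cq$. The next round is obtained by updating $V_1,\dots,V_r$ in turn, according to $\xi_v\mapsto\Psi_i(\xi_v,(\nu_{vj})_j)$. If $a/\varrho$ is small enough, all delays stay in $[-\varrho,\varrho]$ during these updates.

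To estimate the spread, replace $\nu_{vj}$ by $\nu_j$. By \eqref{sample2} and \eqref{Psi1} the error has root mean square $O(\sqrt\beta\,\sigma)$. All vertices of $V_i$ are then updated by one function of $\xi_v$, with Lipschitz constant $\lambda_i+O(\varrho)$. Taking $\varrho$ and $\eps$ small, the new standard deviation is at most $\theta\sigma$. This applies to each group in turn.

To estimate the means and the maximum, replace $\nu_{vj}$ by $[y_j]$. By \eqref{sample1} the error is $O(\sigma)$ for every $v$. Replacing also $\xi_v$ by $y_i$ changes the mean by at most $\sigma$. By \eqref{Psi3}, the new vector of means is therefore $My+O(\varrho q+\sigma)$. By \eqref{Psi2} and \eqref{Psi3}, the new delay of $v$ is at most $\theta|\xi_v|+O(q+\sigma)$ in absolute value. Shifting the time origin again costs $O(q+\sigma)$. Altogether the new values satisfy
\[
\sigma^+\leq\theta\sigma,\qquad q^+\leq\theta q+C\sigma,\qquad a^+\leq\theta a+C(q+\sigma).
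\]
For a large constant $A$, the quantity $a+Aq+A^2\sigma$ is thus non-increasing. It is comparable to $a$. Hence, if $a$ starts below a suitable constant, Step 3 applies in all rounds. There is then no absorption, and different groups fire in separate time windows forever.

Finally, start at a time strictly between $\tau_r-T$ and $\tau_1$, with all phases within $\varrho_0$ of their values in the locked state. The Gronwall estimate, applied to $V_1,\dots,V_r$ in turn, shows that each vertex reaches its first firing without absorption and with delay $O(\varrho_0)$. For a small constant $\varrho_0$ this cube is a trap.
\end{proof}

\subsection{Traps near a symmetric phase response curve}

Throughout this subsection, $Z_0$ is a non-constant iPRC that is real analytic on $[0,1]$ and satisfies $Z_0(\pp)=Z_0(1-\pp)$. We set
\begin{equation}\label{k}
k=2\ \text{ if $Z_0''/Z_0$ is not constant},\qquad k=3\ \text{ otherwise}.
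\end{equation}
The symbols $F$ and $f$ refer to $Z_0$. We place the origin of the state at phase $1/2$, so that $F$ is even and $\xon=-\xbo$.

\subsubsection{An identity for the volume change}

One computes $Z_0''/Z_0=(F'^2-FF'')\circ f$ and $(F'^2-FF'')'=-F^2(F''/F)'$. So $k=3$ means that $F''=\chi F$ for a constant $\chi$, and $\chi\ne0$ because $F$ is even and not constant. Define
\[
Q=F\cdot(F''/F)'\quad(k=2),\qquad Q=\chi^2F(0)^2/F\quad(k=3).
\]
In both cases $Q$ is analytic, not identically zero, and $Q(-x)=(-1)^{k+1}Q(x)$.

\begin{lem}\label{lem:identity}
Consider a locked state of period $T=1-s$ of a balanced network with iPRC $Z_0$. Put $x_0(t)=f(t+s/2)$. Then
\[
\sum_in_i\log\lambda_i=\sum_in_i\int_0^T\Big[\frac{Q(x_0)}{k!}(x_i-x_0)^k+O\big(|x_i-x_0|^{k+1}\big)\Big]dt,
\]
where the implied constant depends only on $Z_0$.
\end{lem}

\begin{proof}
Let $h=(F'/F)\circ x_0$. Both $x_0$ and $h$ change sign under $t\mapsto T-t$. So $hx_i$ takes the same value at $0$ and at $T$, which gives
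\[
\int_0^T\big[h'x_i+hF(x_i)\big]dt+\sum_jK_{ij}h(t_{ij})=0 .
\]
Multiply by $n_i$ and sum over $i$. The pulse terms cancel in pairs, by \eqref{balance} and $t_{ij}+t_{ji}=T$. Together with \eqref{lambda} and $F(\xon)=F(\xbo)$, this yields the exact formula
\[
\sum_in_i\log\lambda_i=\sum_in_i\int_0^T\Phi(t,x_i(t))\,dt,\qquad \Phi(t,x)=F'(x)-h(t)F(x)-h'(t)x .
\]
We expand $\Phi$ about $x=x_0(t)$. The term $\Phi(t,x_0)=-h'x_0$ changes sign under $t\mapsto T-t$ and integrates to zero. Since $x_0'=F(x_0)$, we have $h'=F''-F'^2/F$ at $x_0$, and therefore $\partial_x\Phi(t,x_0)=0$. Next,
\[
\partial_x^2\Phi(t,x_0)=F'''-F'F''/F=F\cdot(F''/F)' .
\]
For $k=2$ this is $Q(x_0)$. For $k=3$ it vanishes, and $\partial_x^3\Phi(t,x_0)=\chi(\chi F^2-F'^2)/F$. The latter equals $Q(x_0)$, because $\chi F^2-F'^2$ is constant. Taylor's formula completes the proof.
\end{proof}

\subsubsection{A network of four nodes}\label{sec:four}

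We use the edges $12$, $24$, $13$, $34$ and $14$, which form two triangles with a common side. Take positive numbers $u_0$ and $u_1<u_2$, with sum $1$, at which $Z_0'$ has the same non-zero sign. Their existence is shown in Lemma~\ref{lem:R}. The firing times, as fractions of the period, are
\[
\vt_1=0,\qquad\vt_2=u_1,\qquad\vt_3=u_2,\qquad\vt_4=u_1+u_2 .
\]
Write $\vt_{ij}\in(0,1)$ for $\vt_j-\vt_i$ modulo $1$. Put $c=Z_0/|Z_0'|$, $c_l=c(u_l)$ and $z_l=|Z_0'(u_l)|$. For $p\in(0,1)$, define symmetric edge weights by
\[
E_{12}=\frac p{z_1},\quad E_{24}=\frac p{z_2},\quad E_{13}=\frac{1-p}{z_2},\quad E_{34}=\frac{1-p}{z_1},\quad E_{14}=\frac1{z_0}.
\]
Since $Z_0'(1-\pp)=-Z_0'(\pp)$, the numbers $E_{ij}Z_0'(\vt_{ij})$ are antisymmetric in $i,j$. Up to a common sign, they describe a flow of size $p$ around $1\to2\to4\to1$ plus a flow of size $1-p$ around $1\to3\to4\to1$. Hence
\begin{equation}\label{circulation}
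\sum_jE_{ij}Z_0'(\vt_{ij})=0\qquad\text{for every }i .
\end{equation}
The pairs $(\vt_{ij},E_{ij}Z_0(\vt_{ij}))$, in order of arrival, and the sums $n_i\equiv\sum_jE_{ij}Z_0(\vt_{ij})$ are as follows.
\[
\begin{array}{c|l|l}
i&\text{pulses received}&n_i\\\hline
1&(u_1,\,pc_1),\ (u_2,\,(1-p)c_2),\ (1-u_0,\,c_0)&c_0+pc_1+(1-p)c_2\\
2&(u_2,\,pc_2),\ (1-u_1,\,pc_1)&p(c_1+c_2)\\
3&(u_1,\,(1-p)c_1),\ (1-u_2,\,(1-p)c_2)&(1-p)(c_1+c_2)\\
4&(u_0,\,c_0),\ (1-u_2,\,pc_2),\ (1-u_1,\,(1-p)c_1)&c_0+(1-p)c_1+pc_2
\end{array}
\]
Define
\begin{gather*}
W_i(\pp)=\frac1{n_i}\sum_{j:\,\vt_{ij}<\pp}E_{ij}Z_0(\vt_{ij}),\qquad \gamma=\frac{(F^kQ)\circ f}{k!},\\
R(p)=\sum_in_i\int_0^1\gamma(\pp)\big(W_i(\pp)-\tfrac12\big)^k\,d\pp .
\end{gather*}
The number $R(p)$ will be the leading coefficient in Lemma~\ref{lem:identity}.

\begin{lem}\label{lem:R}
One can choose $u_0,u_1,u_2$ as above and $p\in(0,1)$ such that $c'(u_1)\neq c'(u_2)$ and $R(p)<0$.
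\end{lem}

\begin{proof}
The function $Z_0'$ has finitely many zeros, and has opposite signs near $0$ and near $1$. Take $\pp$ near $1$ such that none of $\pp,\pp/2,\pp/4,\dots$ is a zero. The sign of $Z_0'$ changes somewhere along this sequence. So the open set of $u\in(0,1/2)$ with
\[
Z_0'(u)Z_0'(1-2u)=-Z_0'(u)Z_0'(2u)>0
\]
is non-empty. The function $c$ is not affine on any interval, since an identity $Z_0=(\text{affine})\cdot Z_0'$ would extend to $[0,1]$ and give $Z_0(1/2)=0$. We can therefore fix $u_1$ in this open set with $c'(u_1)$, $c''(u_1)$ and $\gamma(u_1)$ all non-zero. For $u_2$ slightly larger than $u_1$ and $u_0=1-u_1-u_2$, the sign condition holds, $c_1\ne c_2$, and $c'(u_1)\neq c'(u_2)$.

Replacing $p$ by $1-p$ and $\pp$ by $1-\pp$ exchanges rows $1$ and $4$ of the table, and also rows $2$ and $3$. It reverses the sign of $W_i-\frac12$. As $\gamma(1-\pp)=(-1)^{k+1}\gamma(\pp)$, we obtain
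\[
R(1-p)=-R(p).
\]
So it suffices to show that $R$ is not identically zero. Since $R$ is a rational function of $p$, it is enough to exhibit a pole.

The coefficient $n_1$ vanishes at $p^*=(c_0+c_2)/(c_2-c_1)$. The terms $i=2,3$ are linear in $p$. The term $i=4$ is regular at $p^*$, because $n_1+n_4=2c_0+c_1+c_2\neq0$. The function $n_1W_1$ takes the successive values $0$, $pc_1$, $n_1-c_0$ and $n_1$. Hence
\[
\lim_{p\to p^*}n_1^{k-1}R(p)=(p^*c_1)^k\int_{u_1}^{u_2}\gamma\,d\pp+(-c_0)^k\int_{u_2}^{u_1+u_2}\gamma\,d\pp .
\]
As $u_2\downarrow u_1$, the second term stays bounded, while the first has exact order $(u_2-u_1)^{1-k}$. So for $u_2$ close to $u_1$ the limit is non-zero, and $p^*$ is a pole.
\end{proof}

\subsubsection{Main result}

Contraction of the total volume does not by itself give stability. We now tune the four nodes so that the moduli of all multipliers are fixed by a single number.

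\begin{thm}\label{thm:main}
Let $Z_0$ be a non-constant iPRC, real analytic on $[0,1]$, with $Z_0(\pp)=Z_0(1-\pp)$, and define $k$ by \eqref{k}. There exist $C,\eta_0>0$ with the following property. If $0<\eta\leq\eta_0$ and $\|Z-Z_0\|_{C^2}\leq\eta$, then for every sufficiently small $\eps$ there is a connected graph of maximum degree at most $C\eta^{1/(k-1)}/\eps$ on which oscillators with iPRC $Z$ and pulse strength $\eps$ have a trap. In particular,
\[
\eps_\Delta(Z)\leq\frac{C\eta^{1/(k-1)}}{\Delta}\qquad\text{for all }\Delta\geq\Delta_0(Z,\eta).
\]
\end{thm}

\begin{proof}
Fix $u_0,u_1,u_2$ and $p$ by Lemma~\ref{lem:R}. We refer to the values in Sec.~\ref{sec:four}, together with $\ell=0$, as the base point.

\emph{Step 1: a locked state.} Treat the nine quantities
\[
n_1,\ n_2,\ n_3,\ n_4,\quad E_{24},\ E_{34},\ E_{14},\quad\vt_3,\quad\ell
\]
as unknowns near the base point, and keep the other $E_{ij}$ and $\vt_i$ fixed. For small $s$ put $T=1-s$ and $K_{ij}=sE_{ij}/n_i$. For $s>0$ this network is balanced. Start an oscillator with iPRC $Z$ at phase $0$, and give it the pulses $K_{ij}$ at the times $T\vt_{ij}$. Let $\pp_{ij}$ be its phase just before the pulse from $j$, and set
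\[
H_{ij}=\int_0^{E_{ij}/n_i}Z(\ka_{se}(\pp_{ij}))\,de,\qquad L_{ij}=\int_0^{E_{ij}/n_i}Z'(\ka_{se}(\pp_{ij}))\,de .
\]
The phase jump is $sH_{ij}$, and $\ka'_{ij}=\exp(sL_{ij})$. We impose the nine equations
\begin{equation}\label{system}
\sum_jH_{ij}=1,\qquad\sum_jL_{ij}=\ell\qquad(i=1,\dots,4),\qquad L_{21}=L_{31}.
\end{equation}
The first four say that each node reaches phase $1$ at time $T$, so that $\tau_i=T\vt_i$ is a locked state. The next four say that all $\lambda_i$ equal $\lambda\equiv\exp(s\ell)$.

The equations are of class $C^1$ in the unknowns and in $(Z,s)\in C^2[0,1]\times\R$, near the base point and $(Z_0,0)$. At $(Z_0,0)$ we have
\[
H_{ij}=E_{ij}Z_0(\vt_{ij})/n_i,\qquad L_{ij}=E_{ij}Z_0'(\vt_{ij})/n_i .
\]
The base point solves \eqref{system}, by \eqref{circulation} and because $L_{21}$ and $L_{31}$ have the same sign and absolute value $1/(c_1+c_2)$.

Consider a vector in the kernel of the linearized equations there. The identity $\sum_{i,j}n_iL_{ij}=0$ holds for all values of the unknowns, so $d\ell=0$. For $i=2,3$, the two equations of node $i$ then give, to first order,
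\[
|L_{i1}|=|L_{i4}|=\frac1{c(\vt_i)+c(\vt_4-\vt_i)} .
\]
The last equation of \eqref{system} becomes $(c'(u_2)-c'(u_1))\,d\vt_3=0$, so $d\vt_3=0$. The equations $\sum_jL_{ij}=\ell$ for $i=2,3,1$ now give $dE_{24}=dE_{34}=dE_{14}=0$, and the first four equations give $dn_i=0$. The linearization is thus invertible. By the implicit function theorem, \eqref{system} has a solution that is a $C^1$ function of $(Z,s)$ near $(Z_0,0)$.

\emph{Step 2: the sign of $\ell$.} Take $Z=Z_0$ and $s>0$. The unknowns are within $O(s)$ of the base point. At time $t=T\pp$, node $i$ has phase $t+sW_i(\pp)+O(s^2)$, except for $\pp$ in a set of length $O(s)$ caused by the shift of $\vt_3$. Outside that set,
\[
x_i(t)-x_0(t)=sF(f(\pp))\big(W_i(\pp)-\tfrac12\big)+O(s^2),
\]
and on it $x_i-x_0=O(s)$. Lemma~\ref{lem:identity} gives
\[
s\,\ell(Z_0,s)\sum_in_i=s^kR(p)+O(s^{k+1}).
\]
Since $R(p)<0$ and $\ell$ is of class $C^1$, there are constants $C_1,C_2>0$ such that
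\[
\ell(Z,s)\leq-C_1s^{k-1}+C_2\|Z-Z_0\|_{C^2}
\]
for $s>0$ and $(Z,s)$ near $(Z_0,0)$. We choose $s=(2C_2\eta/C_1)^{1/(k-1)}$. For small $\eta_0$ this gives $\ell<0$, and hence $\lambda<1$.

\emph{Step 3: the spectrum of $M$.} Nodes $2$ and $3$ both receive a pulse from $4$ and then one from $1$. By \eqref{system}, $\ka'_{21}=\ka'_{31}$ and $\ka'_{24}=\ka'_{34}$. So \eqref{linear} gives
\[
(M\xi)_2-(M\xi)_3=\lambda(\xi_2-\xi_3).
\]
Thus $\lambda$ is an eigenvalue of $M$, in addition to $1$.

As $(Z,s)\to(Z_0,0)$, the matrix $(M-I)/s$ tends to the matrix $J$ with zero diagonal and $J_{ij}=-E_{ij}Z_0'(\vt_{ij})/n_i$, evaluated at the base point. The matrix $(n_iJ_{ij})$ is antisymmetric and non-zero. So $J$ is similar to a non-zero real antisymmetric matrix, and has a pair of non-real eigenvalues. For small $\eta_0$, the remaining two eigenvalues of $M$ are therefore a non-real pair $\zeta,\bar\zeta$. By \eqref{det}, $\lambda|\zeta|^2=\lambda^4$, that is,
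\[
|\zeta|=\lambda^{3/2}<1 .
\]
The locked state is strongly stable.

Since $\sum_jK_{ij}=O(s)$, with a constant depending only on $Z_0$, Proposition~\ref{prop:transfer} provides the graphs. The bound on $\eps_\Delta$ follows by taking $\eps=C\eta^{1/(k-1)}/\Delta$.
\end{proof}

\begin{rem}
Let $k=2$ and $Z(\pp)=Z_0(\pp)+\delta\pp/2$, so that $Z'(\pp)+Z'(1-\pp)\equiv\delta$. For small $\delta>0$ and all sufficiently large $\Delta$, Theorems~\ref{thm:lower} and~\ref{thm:main} place $\eps_\Delta$ between two constant multiples of $\delta/\Delta$. The hypothesis that $Z_0$ is non-constant cannot be dropped: for constant $Z_0$ this curve satisfies \eqref{MS}.
\end{rem}

\subsection{Nearly complete graphs}

One might hope to obtain a uniform threshold by asking more of $Z'(\pp)+Z'(1-\pp)$, or by allowing only graphs close to the all-to-all network. The next theorem shows that even both restrictions together are not enough. A complete $r$-partite graph with equal parts is regular, and each vertex is adjacent to a fraction $1-1/r$ of all vertices.

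\begin{thm}\label{thm:dense}
Let the iPRC $Z$ satisfy \eqref{AW}, and let $r\geq3$ and $\eta>0$. There are an iPRC $\tilde Z$ and a number $K\in(0,\eta)$ such that
\[
\|\tilde Z-Z\|<\eta,\qquad\tilde Z'(\pp)+\tilde Z'(1-\pp)=Z'(\pp)+Z'(1-\pp)\quad\text{for all }\pp,
\]
and such that, for every sufficiently small $\eps$, oscillators with iPRC $\tilde Z$ have a trap on the complete $r$-partite graph with parts of size $\lceil K/\eps\rceil$.
\end{thm}

\begin{proof}
We only add to $Z$ smooth functions that are invariant under the reflection $\pp\mapsto1-\pp$. These do not change $Z'(\pp)+Z'(1-\pp)$.

By \eqref{AW}, the numbers $Z(i/r)-Z(1-i/r)$, $1\leq i\leq r-1$, increase strictly. Their sum is zero, so their proper partial sums are negative:
\begin{equation}\label{sums1}
\sum_{i=1}^jZ(i/r)<\sum_{i=1}^jZ(1-i/r),\qquad1\leq j\leq r-2 .
\end{equation}
After adding an arbitrarily small constant to $Z$, we also have
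\begin{equation}\label{sums2}
\sum_{i=1}^jZ(i/r)\neq\sum_{i=1}^{j-1}Z(1-i/r),\qquad1\leq j\leq r-1 .
\end{equation}

Consider $r$ nodes with $K_{ij}=K$ for all $i\neq j$, and $K$ small. By the implicit function theorem there is a locked state in which they fire at equal intervals $g$. Each node makes phase jumps $l_j=KZ(j/r)+O(K^2)$, $1\leq j\leq r-1$, and $rg+\sum_jl_j=1$. Put $\Lambda_j=l_1+\dots+l_j$ and $\Lambda_j^*=l_{r-1}+\dots+l_{r-j}$, with $\Lambda_0=\Lambda_0^*=0$. The interval swept by the $j$-th jump, and the reflection of the interval swept by the $(r-j)$-th, are
\[
I_j=[jg+\Lambda_{j-1},\,jg+\Lambda_j],\qquad I_j^*=1-I_{r-j}=[jg+\Lambda^*_{j-1},\,jg+\Lambda^*_j].
\]
Both lie within $O(K)$ of $j/r$. For small $K$, \eqref{sums1} and \eqref{sums2} give $\Lambda_j<\Lambda_j^*$ for $1\le j\leq r-2$, and $\Lambda_j\neq\Lambda^*_{j-1}$ for $1\leq j\leq r-1$. This has two consequences.
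\begin{itemize}
\item[(a)] Apart from $g$ and $1-g$, no endpoint of an interval $I_j$ is reflected onto such an endpoint.
\item[(b)] $I_1\subset I_1^*$, while for $j\geq2$ the interior of $I_j$ contains a closed interval $N_j$ of positive length that is disjoint from $I_j^*$.
\end{itemize}
Let $N_1$ be any closed interval of positive length in the interior of $I_1$.

Fix $0<h<\frac14\min(\eta,\min Z)$, and take $K<\eta$ so small that $Z$ varies by less than $h$ on each $I_j$. At every endpoint other than $g$ and $1-g$, add a narrow bump and its reflection. Give it height $h$ at a left endpoint and $-h$ at a right endpoint. By (a), these bumps can be made disjoint and kept away from all other endpoints. Since $r\geq3$, each $I_j$ has at least one modified endpoint. So the new curve is smaller at the right end of each $I_j$ than at the left end.

The locked state survives provided that the integral of the reciprocal of the iPRC over each $I_j$ still equals $K$. The bumps change these integrals by amounts that tend to zero with their width. Restore the integral over $I_1$ by adding a multiple of a fixed symmetric bump supported on $N_1\cup(1-N_1)$. This affects only the interiors of $I_1$ and $I_{r-1}$. Then do the same with $N_j$ for each $j\geq2$. By (b), this affects only the interior of $I_j$ among the intervals swept. The required multiples tend to zero with the width of the first bumps. We obtain a positive curve $\tilde Z$ with $\|\tilde Z-Z\|<\eta$ and with the same locked state.

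By \eqref{kappa}, every pulse now has derivative in $(0,1)$. Hence all $\lambda_i<1$ and all $P_{ij}>0$, and $M$ is a stochastic matrix with positive entries. By the Perron--Frobenius theorem the locked state is strongly stable, and Proposition~\ref{prop:transfer} applies.
\end{proof}

\begin{rem}
The weighted network in this proof is itself an all-to-all network of $r$ identical oscillators, with pulse strength $K$. So the weak coupling assumption in the synchronization theorem of \cite{AW} cannot be removed for any number $r\geq3$ of oscillators.
\end{rem}

\section{Absorption in networks of QIF oscillators}

Consider $x'=S+x^2$ with $S>0$. Rescaling the state, we take $S=1$. Put
\[
L=\arctan\xbo-\arctan\xon,\qquad\eta=-(\arctan\xbo+\arctan\xon).
\]
After normalizing the period to $1$, the iPRC satisfies
\[
Z(\pp)=\frac1L\cos^2\Big(L\big(\pp-\tfrac12\big)-\frac\eta2\Big),\qquad Z'(\pp)+Z'(1-\pp)=2\sin\eta\,\cos\big(L(2\pp-1)\big).
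\]
As found in \cite[Sec.~4]{AW}, condition \eqref{AW} amounts to $\eta>0$ and $L<\pi/2$, or equivalently
\begin{equation}\label{QIF}
\xon+\xbo<0,\qquad S+\xon\,\xbo>0 .
\end{equation}
In that case $\delta=2\sin\eta\cos L$. The iPRC is non-monotone when $\xbo>0$, that is, when $\eta<L$.

\begin{cor}\label{cor:QIF}
Fix $L\in(0,\pi/2)$. There are constants $C_L,\eta_L>0$ such that for $0<\eta<\eta_L$ and all $\Delta\geq\Delta_0(L,\eta)$,
\[
\frac{\delta}{4\Delta}\leq\eps_\Delta\leq\frac{C_L\,\delta}{\Delta}.
\]
Each of these QIF models satisfies \eqref{QIF}, and yet has a trap on some connected graph at every sufficiently small pulse strength. The lower bound holds for all $0<\eta<L$ and all $\Delta\geq1$.
\end{cor}

\begin{proof}
We have $\|Z\|\leq1/L$ and $\|Z''\|\leq2L$, and $\delta<2L$ when $\eta<L$. So Theorem~\ref{thm:lower} gives the lower bound. Let $Z_0$ be the curve with $\eta=0$. It is positive, analytic and symmetric, and
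\[
Z_0''/Z_0=2L^2\big(\tan^2(L(\pp-\tfrac12))-1\big)
\]
is not constant, so $k=2$. Moreover $\|Z-Z_0\|_{C^2}=O(\eta)=O(\delta)$. Theorem~\ref{thm:main} gives the remaining claims.
\end{proof}

For comparison, $\xbo<0$ gives $\eps_\Delta=\infty$ by Remark~\ref{rem:MS}. If $\xon+\xbo<0$ but $S+\xon\,\xbo<0$, then $\eps_\Delta=0$ for $\Delta\geq2$ by Remark~\ref{rem:ring}. The second inequality in \eqref{QIF} is regarded in \cite{AW} as technical for all-to-all networks. For absorption on general graphs it is needed, except possibly in the case of equality.

\section{Summary and Discussion}

On a fixed graph and for weak enough coupling, condition \eqref{AW} is sufficient for almost sure absorption of integrate-and-fire oscillators, and up to the borderline case it is necessary. Unlike monotonicity, however, it controls only the first order in the total input $\eps\Delta$ that an oscillator receives. The range it guarantees has order $\delta/\Delta$, and QIF oscillators show that this order is optimal. At a fixed pulse strength, absorption is therefore not robust against changes of the network.

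Some questions remain. Our upper bounds require $\Delta$ to be large in terms of the iPRC, and we have not determined the best constants. When $Z_0''/Z_0$ is constant, so that $Z_0$ is a cosine or a hyperbolic cosine, the bounds leave a gap between $\delta/\Delta$ and $\sqrt\delta/\Delta$. The traps contain cubes of fixed side, but we do not know how likely they are to be reached from random phases. Finally, we do not know whether any non-monotone iPRC admits a positive threshold that is valid on all graphs at once.

\end{document}
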